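# When Can a Planner Profit from Bounded Rationality of Unknown Depth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi and Wei showed that a public firm facing a level-$k$ rival can exceed Nash welfare by distorting its own objective, with the distortion tuned to $k$. We ask when a single objective can beat, by a fixed margin and at all large common depths, the best welfare attainable by commitment against rational firms. We consider Cournot competition in $m$ markets with $n$ private firms and a smooth, increasing, strongly concave consumer utility. We determine exactly for which demand systems and which $n$ some convex costs, convex feasible sets and level-0 outputs make this possible. It is impossible in just three cases: one private firm in one market; one private firm with affine demand; and two private firms in one market satisfying Novshek's condition. In an affine duopoly, on any network, the gains summed over all depths are bounded above. For every non-affine demand system on at least two markets, we construct a duopoly in which one objective beats commitment in expectation for every i.i.d. distribution of depths at least two. We also compute the largest possible lasting gain in a convex duopoly, to leading order, when revenue is strongly concave and the planner's output is confined to a small ball.

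## 1 Introduction

Public and private producers compete side by side in electricity, transport and postal markets. A regulator often cannot dictate what the private firms produce, but it can write the objective of the public one. Under full rationality, the value of this instrument has a simple ceiling. In any equilibrium the private firms respond optimally to the planner's strategy, so no objective can do better than the best commitment to a strategy.

Bounded rationality removes this ceiling. A level-$k$ player responds to opponents of level $k-1$, and may therefore respond to an output that is never produced. Yi and Wei [1] studied a linear mixed duopoly in which both suppliers have depth $k$. They found that a planner who adds $\gamma$ times its rival's profit to social welfare can exceed Nash welfare, which in their model equals commitment welfare.

Their optimal $\gamma$ depends on $k$, which a regulator is unlikely to know. Their analysis also covers one market, one private firm, linear demand and a one-parameter family of objectives. We remove these restrictions and study three questions.

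**Question 1.** For which demand systems and numbers of firms can one objective beat commitment however deeply the players reason?

**Question 2.** In the affine duopoly, how much can be gained over all depths together?

**Question 3.** Where a lasting gain is possible, how large is it, and does it survive unequal depths?

Our results are as follows.

- **A complete classification (Theorem 1).** Table 1 answers Question 1 for convex economies with smooth, strongly concave utility. "No" holds for all costs, objectives and level-0 outputs. "Yes" means that for every demand system in the class, some costs, feasible sets and level-0 outputs allow a lasting gain.
- **A conservation law (Theorem 2).** In an affine duopoly, the sum of the gains over depths $0,\dots,N$ has an upper bound independent of $N$ and of the objective. The costs and the network need not be convex.
- **An exact value (Theorem 3).** Consider convex duopolies with strongly concave revenue in which the planner's output lies in a ball of radius $\varepsilon$. The largest lasting gain is $(\kappa+o(1))\varepsilon^2$, with $\kappa$ given explicitly by the demand system. Objectives under which play depends only on the parity of the depth attain it.
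- **A distribution-free design (Theorem 4).** For every non-affine demand system on at least two markets, there is a duopoly in which one objective matches or beats commitment at every pair of depths at least two. It gains a fixed amount whenever the two depths have the same parity.

**Table 1.** Can one objective beat commitment by a fixed margin at all large common depths?

| | One market | Several markets, affine demand | Several markets, non-affine demand |
|---|---|---|---|
| One private firm | No | No | Yes |
| Two private firms | Iff $p'(z)+zp''(z)>0$ somewhere | Yes | Yes |
| Three or more | Yes | Yes | Yes |

Section 2 discusses earlier work. Sections 3 and 4 give the model and state the classification. Sections 5 and 6 treat one private firm, and Section 7 treats several. Section 8 works out two examples, and Section 9 concludes. The longer proofs are in Appendices A–D.

## 2 Related Work

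### 2.1 Mixed oligopoly markets

It is classical that a public firm may serve welfare best by maximizing something else [2], [3]. Cai, Bose and Wierman [4] develop this idea for the operator of a transport network. These are equilibrium analyses, in which a distorted objective acts as a substitute for commitment. We study gains beyond commitment.

### 2.2 Level-$k$ reasoning

The level-$k$ model is due to Nagel [5] and Stahl and Wilson [6]. In mechanism design, Crawford [7] obtains gains from known depths. De Clippel, Saran and Serrano [8] show that Bayesian incentive compatibility remains necessary when one social choice function must be implemented across depths. Kneeland [9] and Rubbini [10] show that more is possible when outcomes may vary with the players' expectations. Our outcomes also vary with depth. However, there is no private information about payoffs, and the designer controls only one player's objective.

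### 2.3 Gains from cycles

Level-$k$ outputs follow the same recursion as myopic best responses. Schipper [11] studies a self-interested player who steers a myopic opponent. He obtains monotone optimal control under strategic substitutes or complements, and a cyclic optimum in a Cournot example. Deng, Schneider and Sivan [12] use the commitment value as the benchmark against learning opponents. Nonaka [13] gives a duopoly in which chaos raises average profits. Samuelson [14] argued that manufactured price instability cannot improve on a competitive outcome.

Theorem 2(a) combines two known ideas: the potential of Cournot games with affine demand [15], [4], and the use of a storage function to bound performance by that of a steady state [16].

### 2.4 Research gaps and our contribution

The closest work is [1]. To our knowledge, no earlier result identifies the Cournot markets in which an objective chosen without knowledge of depth can beat commitment. The classification, the constructions and the formula for $\kappa$ appear to be new.

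## 3 Model

### 3.1 Demand side

There are $m$ markets. Consumption $z$ lies in a box $Z=\prod_j[0,\zeta_j]$ with all $\zeta_j>0$. The consumer utility $u$ is $C^3$ near $Z$. We assume that on $Z$ the price vector $p=\nabla u$ is positive and $A(z)=-\nabla^2u(z)$ is positive definite. Demand is *affine* if $u$ is quadratic on $Z$.

### 3.2 Supply side

Private firm $i\in\{1,\dots,n\}$ chooses $x_i\in X_i$, and the planner chooses $y\in Y$. These are nonempty compact subsets of $\mathbb R^m_+$ whose sum lies in $Z$. The costs $c_i$ and $c_B$ are continuous and need not be monotone. With $z=\sum_ix_i+y$, profits and welfare are
$$\pi_i=x_i\cdot p(z)-c_i(x_i),\qquad W=u(z)-\sum_ic_i(x_i)-c_B(y).$$
We call these data an *economy*. It is *convex* if all the sets and costs are convex. It is a *duopoly* if $n=1$, in which case we drop the index $i$.

### 3.3 An example in electricity markets

The markets can be buses of a grid or delivery periods. The feasible sets then describe generation limits and the transmission available to each supplier. With separable demand, the duopoly also represents a grid with one private generator per bus. Such generators do not affect one another's profits, so their best responses are those of a single owner.

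## 4 Level-$k$ Reasoning

A *design* is an objective $U(x,y)$ for the planner, known to all players. Here $x$ is the profile of private outputs. Starting from feasible level-0 outputs $(x^{(0)},y^{(0)})$, called *anchors*, level-$k$ play satisfies
$$x_i^{(k+1)}\in\arg\max_{x_i\in X_i}\pi_i(x_i,x_{-i}^{(k)},y^{(k)}),\qquad y^{(k+1)}\in\arg\max_{y\in Y}U(x^{(k)},y).$$
Our upper bounds hold however ties are broken. There are no ties along the plays that we construct.

The *commitment welfare* $W^C$ is the supremum of expected welfare over all distributions $\sigma$ of the planner's output and all mixed Nash equilibria of the private firms given $\sigma$. It bounds the welfare of every Nash equilibrium under every design. The *gain* at depths $k$ and $l$ is
$$G(k,l)=W(x^{(k)},y^{(l)})-W^C,\qquad G_k=G(k,k).$$
An economy is *exploitable* if some anchors and some design give a play with $\liminf_{k\to\infty}G_k>0$.

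**Theorem 1.** *Fix $u$ and $n\ge1$. There is no exploitable convex economy with utility $u$ and $n$ private firms if and only if one of the following holds:*

1. *$n=1$ and $m=1$;*
2. *$n=1$ and demand is affine;*
3. *$n=2$, $m=1$, and $p'(z)+zp''(z)\le0$ on $Z$.*

*In cases 1 and 2, no nonconvex economy is exploitable either.*

The inequality in case 3 is Novshek's condition [17]. The proof of Theorem 1 occupies Sections 5–7.

The impossibility results allow arbitrary designs. For the constructions, it is enough to pay the planner a bonus per unit of its own output:
$$U(x,y)=W(x,y)+\varphi(x)\cdot y,\qquad \varphi\text{ a polynomial map}.\tag{1}$$
The designs of [1] have this form with $\varphi$ linear, up to terms that do not involve $y$.

**Lemma 1.** *In a convex economy, let $x^1,\dots,x^N$ be distinct profiles, and let $c_B$ have a subgradient $g^j$ at $y^j$ for each $j$. Then some design (1) makes $y^j$ the planner's unique best response to $x^j$ for every $j$.*

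*Proof.* Choose $\varphi$ by interpolation so that $\varphi(x^j)=g^j-p(\sum_ix^j_i+y^j)$. Then $U(x^j,\cdot)$ is strictly concave and has supergradient $0$ at $y^j$. ∎

## 5 Level-$k$ Social Welfare Performance in Duopoly

Let $n=1$, and define $V(x,y)=u(x+y)-x\cdot p(x+y)$. Then
$$W=\pi+V-c_B,\qquad \nabla_xV=A(x+y)\,x.$$
Thus $V$ contains the effect of the firm's output on welfare that the firm ignores.

**Lemma 2.** *If $x'$ is a best response to a distribution $\sigma$ on $Y$, then for every $x\in X$,*
$$\mathbb E_\sigma[W(x,y)-W(x',y)]\le\mathbb E_\sigma[V(x,y)-V(x',y)].$$
*In particular, $G(k,l)\le V(x^{(k)},y^{(l)})-V(x^{(l+1)},y^{(l)})$.*

*Proof.* The first inequality restates $\mathbb E_\sigma\pi(x,y)\le\mathbb E_\sigma\pi(x',y)$. For the second, $x^{(l+1)}$ is a best response to $y^{(l)}$, so $W(x^{(l+1)},y^{(l)})\le W^C$. ∎

**Theorem 2.** *Consider any duopoly, anchors and design.*

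*(a) Suppose demand is affine, and put $h(x)=\frac12x\cdot Ax$. Then $G(k,l)\le h(x^{(k)})-h(x^{(l+1)})$ for all $k,l$. Hence*
$$\sum_{k=0}^NG_k\le h(x^{(0)})\qquad\text{for every }N.$$

*(b) Suppose $m=1$. Among any $N$ consecutive depths, one has $G_k\le C/N$, where $C$ depends only on $u$ and $Z$.*

*Proof.* (a) Expanding the quadratic gives $V(x,y)=u(y)+h(x)$. Apply Lemma 2, sum over $k=l$, and use $h\ge0$.

(b) The function $V(\cdot,y)$ is nondecreasing and $C_0$-Lipschitz, with $C_0=\zeta_1\max_Z|p'|$. So $G_k\ge\delta>0$ forces $x^{(k+1)}\le x^{(k)}-\delta/C_0$. If this happens $N$ times in a row, then $N\delta\le C_0\zeta_1$. ∎

**Corollary 1.** *In an affine duopoly, let the firm and the planner have random depths $K$ and $L$, with any joint distribution. Then every design satisfies*
$$\mathbb E\,G(K,L)\le d_{TV}(K,L+1)\,\max_Xh.$$
*If $K$ and $L$ are both Poisson with mean $\tau$, this bound is $O(\tau^{-1/2})$.*

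*Proof.* Take expectations in Theorem 2(a). For a unimodal distribution, the total variation distance to its unit shift equals its largest atom. ∎

**Remark 1.** Part (a) uses no sign restriction on prices or outputs. It therefore covers the network operator of [4] when each bus has one generator. In the market of [1], with price $b-aq$ and unit cost $c$, it bounds the total gain of any fixed design by $(b-c)^2/(8a)$. A fixed margin at all depths is thus impossible there, for any objective.

## 6 Utility Design under Nonlinear Demand

Let $n=1$ and $m\ge2$, and write $R(x,y)=x\cdot p(x+y)$ for the firm's revenue. At a point $(x,\bar y)$ with positive entries, define the symmetric matrices
$$A=A(x+\bar y),\qquad B=A-D^3u(x+\bar y)[x].$$
The mixed derivatives in $(x,y)$ of $u(x+y)$ and of $R$ are $-A$ and $-B$, and $\nabla_x^2R=-(A+B)$. When $A+B$ is positive definite, put
$$\kappa(x,\bar y)=\max_{d\ne0,\ d\cdot Ax=0}\ \frac{|Ad|\,|Bd|-Ad\cdot Bd}{d\cdot(A+B)d}.\tag{2}$$
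The admissible directions $d$ are changes in private output that leave $V$ unchanged to first order. The vectors $Ad$ and $Bd$ describe how the planner's output affects the social and the private value of such a change. The numerator measures how far these two effects are from being aligned.

### 6.1 The largest lasting gain

Fix a positive vector $\bar y$ and a compact convex set $\mathcal X$ of positive vectors with nonempty interior, such that $\mathcal X+\bar y\subset\operatorname{int}Z$. Consider the convex duopolies with $X\subset\mathcal X$ and with $Y$ inside the Euclidean ball of radius $\varepsilon$ about $\bar y$. Let $\Gamma(\varepsilon)$ be the supremum of $\liminf_kG_k$ over these duopolies and over all anchors and designs.

**Theorem 3.** *If $A+B$ is positive definite at every $x\in\mathcal X$, then*
$$\lim_{\varepsilon\to0}\frac{\Gamma(\varepsilon)}{\varepsilon^2}=\max_{x\in\mathcal X}\kappa(x,\bar y).$$

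The lower bound comes from economies with two optimal commitments, in which miscoordination between the two is better than either.

**Lemma 3.** *Let $\bar x,\bar y$ be positive, with $\bar x+\bar y\in\operatorname{int}Z$ and $A+B$ positive definite. Put $\bar p=p(\bar x+\bar y)$, and let $0<\kappa'<\kappa(\bar x,\bar y)$. For all small $\varepsilon$ there is a duopoly with the following properties.*

- *The firm's feasible set $X_0$ is a triangle within $O(\varepsilon)$ of $\bar x$. The planner's feasible set is a segment $Y_0=[y^-,y^+]$ within $\varepsilon$ of $\bar y$.*
- *The costs are $g\cdot x$ and $g_B\cdot y$, where $|g-\bar p|\le|A\bar x|$ and $g_B\to\bar p$ as $\varepsilon\to0$.*
- *The firm has unique and distinct best responses $x^\pm$ to $y^\pm$, and*
$$W(x^+,y^+)=W(x^-,y^-)=W^C,\qquad W(x^\pm,y^\mp)\ge W^C+\kappa'\varepsilon^2.$$

Appendix A contains the proof.

*Proof of Theorem 3.* The upper bound is proved in Appendix B. Singleton feasible sets show that $\Gamma\ge0$. Now take an interior point $\bar x$ of $\mathcal X$ with $\kappa(\bar x,\bar y)>0$, and apply Lemma 3. By Lemma 1, some design answers $x^\pm$ with $y^\pm$. From the anchors $(x^+,y^-)$, play alternates between $(x^+,y^-)$ and $(x^-,y^+)$. Hence $\Gamma(\varepsilon)\ge\kappa'\varepsilon^2$ for small $\varepsilon$. Continuity of $\kappa$ completes the lower bound. ∎

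For separable demand, let $\rho_j=p_j'/(2p_j'+x_jp_j'')$, with derivatives evaluated at $x_j+\bar y_j$. This is the rate at which a firm with constant marginal cost passes a cost increase on to the price in market $j$.

**Corollary 2.** *For separable demand, $\kappa(x,\bar y)=0$ if and only if $\rho_1=\dots=\rho_m\le1$.*

*Proof.* The matrices are diagonal, with $B_{jj}/A_{jj}=1/\rho_j-1$. We have $\kappa=0$ exactly when $Bd$ is a nonnegative multiple of $Ad$ for every admissible $d$. Every pair of coordinates is the support of some admissible $d$. So this holds exactly when the ratios $B_{jj}/A_{jj}$ are equal and nonnegative. ∎

### 6.2 A design for every distribution of depths

**Theorem 4.** *Suppose that $m\ge2$ and demand is not affine. There is a duopoly whose feasible sets are boxes containing $0$, and whose costs are convex, increasing and zero at $0$, with the following property for some $\delta>0$. For any anchors such that $x^{(0)}$ is not the firm's best response to $y^{(0)}$, some design (1) gives, for all $k\ge2$ and $l\ge1$,*
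$$G(k,l)\ge\delta\ \text{ if $k-l$ is even},\qquad G(k,l)=0\ \text{ if $k-l$ is odd}.$$
*In particular, $\mathbb E\,G(K,L)\ge\delta/2$ whenever $K$ and $L$ are i.i.d. with values at least two.*

*Proof.* **Step 1: a point with $\kappa>0$.** Choose $\bar z\in\operatorname{int}Z$ with $T=D^3u(\bar z)\ne0$, and let $A=A(\bar z)$. We claim that there are a positive vector $v$ and a vector $d$ with
$$d\cdot Av=0,\qquad T(v,v,d)\ne0.$$
Otherwise the cubic $T(v,v,v)$ equals a constant $c_0$ on the positive part of the ellipsoid $v\cdot Av=1$. The polynomial identity $T(v,v,v)^2=c_0^2(v\cdot Av)^3$ then holds on the positive orthant, and hence everywhere. The cubic is odd and the ellipsoid is connected, so the cubic has a zero on it. Thus $c_0=0$ and $T=0$, a contradiction.

For small $r>0$, put $\bar x=rv$ and $\bar y=\bar z-rv$. Then $A+B$ is positive definite. Also $v\cdot Ad=0$, while $v\cdot Bd=-rT(v,v,d)\ne0$. So $Ad$ and $Bd$ are linearly independent, and $\kappa(\bar x,\bar y)>0$.

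**Step 2: the economy.** Apply Lemma 3, and put $\delta=\kappa'\varepsilon^2$. Appendix C extends this economy to boxes, with costs of the required kind. The extension keeps best responses unique and preserves the last property in Lemma 3.

**Step 3: the design.** Since $x^{(0)}\ne x^{(1)}$, we can assign a sign to each point of $\{x^{(0)},x^{(1)},x^+,x^-\}$ so that $x^\pm$ has sign $\pm$ and $x^{(0)},x^{(1)}$ have opposite signs. By Lemma 1, let the planner answer each of these points with $y^+$ or $y^-$ according to its sign.

Let $\chi$ be the sign of $x^{(0)}$. By induction, for $k\ge2$ the output $x^{(k)}$ is the point of $\{x^+,x^-\}$ with sign $(-1)^k\chi$. Likewise, for $l\ge1$ the output $y^{(l)}$ is the point of $\{y^+,y^-\}$ with sign $(-1)^{l-1}\chi$. These signs differ exactly when $k-l$ is even.

Finally, two i.i.d. depths have the same parity with probability at least $1/2$. ∎

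## 7 Several Private Firms

### 7.1 Two firms in one market

With two private firms, each may also be wrong about the other, and the argument of Section 5 no longer applies. Under Novshek's condition, an order argument replaces it.

**Theorem 5.** *If $m=1$ and $p'(z)+zp''(z)\le0$ on $Z$, then no convex economy with two private firms is exploitable.*

*Proof.* Throughout, $\{i,j\}=\{1,2\}$.

**Step 1: reaction functions.** Let $M(x,w)=p(x+w)+xp'(x+w)$ be marginal revenue when the others supply $w$. The derivative $M_w=p'+xp''$ is a convex combination of $p'$ and $p'+zp''$, so $M_w\le0$. Also $M_x=M_w+p'<0$. By compactness, $|M_w|\le\rho|M_x|$ for some $\rho<1$. Firm $i$ has a unique best response $r_i(w)$.

If $x'=r_i(w')$ exceeds $x=r_i(w)$, optimality and convexity of $c_i$ give $M(x',w')\ge M(x,w)$. Integrating along the segment between these points gives $x'-x\le\rho(w-w')$. So $r_i$ is nonincreasing and $\rho$-Lipschitz. Extend it to $\mathbb R$ by constants.

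For $t\in\mathbb R$, let $x^*(t)$ be the unique solution of $x_i=r_i(t+x_j)$, and put $f_i=-x_i^*$. Over an increment $\Delta t>0$ we have $\Delta f_i=a_i(\Delta t-\Delta f_j)$ for some $a_i\in[0,\rho]$. Solving gives $\Delta f_i=a_i(1-a_j)\Delta t/(1-a_1a_2)$, and therefore
$$0\le\Delta f_i\le\rho\,\Delta t,\qquad \Delta t-\Delta f_1-\Delta f_2\ge(1-\rho)^2\Delta t.\tag{3}$$

**Step 2: a change of variables.** The map $t\mapsto t-f_j(t)$ is an increasing bijection of $\mathbb R$. Define $t_i^{k+1}$ as the preimage of $y^{(k)}+x_j^{(k)}$. These numbers are bounded, and for $k\ge1$,
$$x_i^{(k)}=x_i^*(t_i^k),\qquad t_i^{k+1}-f_j(t_i^{k+1})=y^{(k)}-f_j(t_j^k).\tag{4}$$
Put $I^k=t_1^k-f_2(t_1^k)-f_2(t_2^k)$. The recursion has two consequences.

(P1) If $t_j^k\le y^{(k)}$, then $t_i^{k+1}\ge y^{(k)}$. If $t_j^k\ge y^{(k)}$, then $t_i^{k+1}\le y^{(k)}$.

(P2) If $y^{(k)}\ge t_1^k$, then $I^{k+1}-I^k\ge(1-\rho)^2(y^{(k)}-t_1^k)$.

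Property (P1) follows from monotonicity. For (P2), write $y=y^{(k)}$. By (4),
$$I^{k+1}-I^k=y-t_1^k-f_2(t_2^{k+1})+f_2(t_1^k),$$
and
$$f_2(t_2^{k+1})-f_2(y)=r_2(y-f_1(y))-r_2(y-f_1(t_1^k))\le f_1(y)-f_1(t_1^k).$$
Now apply (3).

**Step 3: what a gain requires.** Suppose $G_k\ge\delta>0$ for all large $k$. Let $x^*=x^*(y^{(k)})$ and $z^*=x_1^*+x_2^*+y^{(k)}$. Concavity of $u$, convexity of the costs and the equilibrium conditions give
$$\delta\le W(x^{(k)},y^{(k)})-W(x^*,y^{(k)})\le|p'(z^*)|\sum_ix_i^*\,(x_i^{(k)}-x_i^*).$$
So some firm exceeds its equilibrium output by a fixed amount. By (3), there is $\delta'>0$ such that, for all large $k$,
$$y^{(k)}\ge\min(t_1^k,t_2^k)+\delta'.\tag{5}$$

Let $t_*=\liminf_k\min(t_1^k,t_2^k)$. Shift the sequences along depths that approach this limit, and pass to a diagonal subsequence. We obtain bounded sequences indexed by $k\in\mathbb Z$ that satisfy (4) and (5), with every $t_i^k\ge t_*$. After relabeling the firms, $t_1^0=t_*$.

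**Step 4: contradiction.** By (5), $y^{(-1)}>t_1^0$. Then (P1) and (5) give $t_2^{-1}>y^{(-1)}>t_1^{-1}$.

If $t_1^k<t_2^k$ for all $k<0$, then (5) and (P2) make $I^k$ unbounded, which is impossible. So there is a last negative index $q\le-2$ with $t_2^q\le t_1^q$. By (5) and (P1), we have $t_2^{q+1}>t_1^{q+1}\ge y^{(q)}$. A second use of (P1) gives $t_1^q<y^{(q)}$. Together with (5), this shows that $y^{(k)}>t_1^k$ for all $q\le k<0$.

Put $s=t_1^q$. By (P2), $I^k\ge I^q\ge s-2f_2(s)$ on this range. If $t_1^k\ge s$, then (4) gives
$$t_1^{k+1}-f_2(t_1^{k+1})>I^k+f_2(t_1^k)\ge s-f_2(s),$$
so $t_1^{k+1}>s$. By induction $t_1^0>s\ge t_*$, a contradiction. ∎

### 7.2 The remaining cases

**Theorem 6.** *In each of the following cases, there are a convex economy with utility $u$, anchors, and a design (1) such that $\inf_kG_k>0$:*

*(a) $m\ge2$, $n=2$, and demand is affine;*

*(b) $m=1$, $n=2$, and $p'(z)+zp''(z)>0$ for some $z\in Z$;*

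*(c) $m=1$ and $n=3$.*

Appendix D contains the proof. These constructions use positive minimum outputs and place the anchors on a cycle. In case (b), one firm's marginal cost may be negative when demand is inelastic.

*Proof of Theorem 1.* Theorems 2 and 5 cover the three listed cases. Every other pair $(u,n)$ is covered by Theorem 4 or Theorem 6, after adding inactive firms with $X_i=\{0\}$ if needed. ∎

## 8 Numerical Studies

Both examples are computed exactly.

**First-best welfare at every depth.** Two markets each have inverse demand $p(z)=1-(z-2)+2(z-2)^2$ on $[0,2.2]$. Each supplier must divide two costless units between them:
$$x=(1+t,1-t),\qquad y=(1-s,1+s),\qquad |t|,|s|\le0.1.$$
With $W^*$ denoting first-best welfare,
$$W=W^*-(t-s)^2,\qquad \pi=2+2t^2-6ts+4s^2.$$
Against any distribution of $s$, the firm chooses $t=\pm0.1$ with $t\,\mathbb Es\le0$. Hence $W^C=W^*-0.01$.

Now take $U=W+\pi$, which is the design of [1] with $\gamma=1$. Up to a constant, $U=t^2-4ts+3s^2$. Each supplier therefore chooses the endpoint opposite in sign to the choice it expects from the other. If the anchors satisfy $t^{(0)}s^{(0)}>0$, then $t^{(k)}=s^{(k)}$ for all $k\ge1$. One objective attains the first best at every positive common depth, although no commitment does.

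**Affine demand with two private firms.** Let $p_j=5-z_j$ in two markets, and give all suppliers unit cost $1$. In each market, firm 1 produces in $[1,1.03]$ and firm 2 in $[0.97,1.03]$. The planner supplies $(1-s,1+s)$ with $|s|\le0.02$, and it maximizes $W$ itself. Start from
$$x_1=(1,\,1.02),\qquad x_2=(0.98,\,1.01),\qquad y=(0.98,\,1.02).$$
Each further level of reasoning swaps the two markets. Measure welfare relative to the profile in which every output is $1$. Level-$k$ welfare is then $0.00795$ at every depth, while no commitment gives more than $1/300$. This is an instance of the construction for Theorem 6(a).

## 9 Conclusion

We have identified the smooth Cournot demand systems and the numbers of firms for which some convex economy lets one objective beat commitment at all large depths. The linear mixed duopoly is one of three exceptions. There, a gain at one depth requires the firm's output to fall at the next, so gains must run out. With several markets and non-affine demand, suitable costs allow the firm to alternate between outputs indefinitely, and a planner can profit without knowing the depth.

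The positive results assert that suitable costs exist, and the gains they provide may be small. They also assume that the designer knows the costs and the anchors. Computing the best design for a given network, and extending the classification to cognitive hierarchy beliefs, remain open.

## References

[1] L. Yi and E. Wei, "On the effect of bounded rationality in mixed duopoly markets," arXiv:2404.19236.

[2] G. De Fraja and F. Delbono, "Alternative strategies of a public enterprise in oligopoly," *Oxford Economic Papers*, 1989.

[3] T. Matsumura, "Partial privatization in mixed duopoly," *Journal of Public Economics*, 1998.

[4] D. Cai, S. Bose and A. Wierman, "On the role of a market maker in networked Cournot competition," arXiv:1701.08896.

[5] R. Nagel, "Unraveling in guessing games: An experimental study," *American Economic Review*, 1995.

[6] D. Stahl and P. Wilson, "On players' models of other players: Theory and experimental evidence," *Games and Economic Behavior*, 1995.

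[7] V. Crawford, "Efficient mechanisms for level-$k$ bilateral trading," *Games and Economic Behavior*, 2021.

[8] G. de Clippel, R. Saran and R. Serrano, "Level-$k$ mechanism design," *Review of Economic Studies*, 2019.

[9] T. Kneeland, "Mechanism design with level-$k$ types: Theory and an application to bilateral trade," *Journal of Economic Theory*, 2022.

[10] G. Rubbini, "Mechanism design without rational expectations," arXiv:2305.07472.

[11] B. Schipper, "Strategic control of myopic best reply in repeated games," MPRA Paper 30219, 2011.

[12] Y. Deng, J. Schneider and B. Sivan, "Strategizing against no-regret learners," *NeurIPS*, 2019.

[13] Y. Nonaka, "Complexity yields benefits: An example of a heterogeneous duopoly market," Chuo University Discussion Paper 51, 2003.

[14] P. Samuelson, "The consumer does benefit from feasible price stability," *Quarterly Journal of Economics*, 1972.

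[15] D. Monderer and L. Shapley, "Potential games," *Games and Economic Behavior*, 1996.

[16] D. Angeli, R. Amrit and J. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Transactions on Automatic Control*, 2012.

[17] W. Novshek, "On the existence of Cournot equilibrium," *Review of Economic Studies*, 1985.

## Appendix A: Proof of Lemma 3

Put $\mu=A\bar x$ and $Q(d)=\frac12d\cdot(A+B)d$.

**Directions.** Let $d$ attain (2). The maximum of $(Ad\cdot e)(-Bd\cdot e)$ over unit vectors $e$ is
$$\tfrac12\big(|Ad|\,|Bd|-Ad\cdot Bd\big)=\kappa\,Q(d).$$
Take a maximizer for which $\alpha=Ad\cdot e$ and $\beta=-Bd\cdot e$ are positive. Scale $d$ so that $\beta=2Q(d)$, which gives $2\alpha=\kappa$. Then multiply $e$ by a factor slightly below $1$, and multiply $d$ by the square of that factor. Writing $Q=Q(d)$, we now have
$$d\cdot\mu=0,\qquad |e|<1,\qquad \beta>2Q,\qquad 2\alpha>\kappa'.$$

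Let $\omega_0(t,s)=-\frac12(td+se)\cdot A(td+se)$. Choose $M$ strictly larger than $|\partial_t\omega_0|$ and $|\partial_s\omega_0|$ on the set $|t|\le1$, $|s|\le2$. Put
$$\Lambda=\max\{8M,\ 4(\beta-2Q)\},\qquad \nu=(\beta-2Q)/\Lambda\in(0,\tfrac14].$$

**The economy.** Define
$$x(t,w)=\bar x+\varepsilon td-\varepsilon^2w\,\mu/|\mu|^2,\qquad y(s)=\bar y+\varepsilon se.$$
Let $X_0$ be the image of the triangle $0\le w\le\Lambda(1-|t|)$. Set
$$g=\bar p-(1-\nu)\mu,\qquad g_B=\bar p+\varepsilon\vartheta\,e/|e|^2,$$
where $\vartheta=o(1)$ is chosen below.

Both $R$ and $u$ are $C^2$, and $\nabla_xR(\bar x,\bar y)=\bar p-\mu$. Taylor's theorem gives the following limits as $\varepsilon\to0$, in $C^2$ on bounded sets of $(t,w,s)$:
$$f:=\varepsilon^{-2}\big[\pi(x(t,w),y(s))-\pi(\bar x,y(s))\big]\ \to\ \beta st-Qt^2+\nu w,$$
$$\omega:=\varepsilon^{-2}\big[W(x(t,w),y(s))-W(\bar x,\bar y)\big]\ \to\ \omega_0(t,s)-(1-\nu)w.$$
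For small $\varepsilon$ we have $\partial_wf>0$. Every best response therefore lies on one of the two edges $w=\Lambda(1-|t|)$.

Put $\psi(t,s)=f(t,\Lambda(1-|t|),s)$. On each edge,
$$\psi_t\to\beta s-2Qt-(\beta-2Q)\operatorname{sgn}t,\qquad \psi_{tt}\to-2Q,\qquad \psi_{ts}\to\beta.$$
Hence there are $s^\pm\to\pm1$ with $\psi_t(\pm1,s^\pm)=0$. Set $y^\pm=y(s^\pm)$ and $x^\pm=x(\pm1,0)$. Since $|e|<1$, the segment $Y_0$ lies within $\varepsilon$ of $\bar y$.

The function $\psi(\cdot,s^+)$ is strictly increasing on both edges, so $x^+$ is the unique best response to $y^+$. Symmetrically, $x^-$ is the unique best response to $y^-$.

The parameter $\vartheta$ does not affect $f$, and it enters $\omega$ through the term $-\vartheta s$. Choose it so that $\omega(1,0,s^+)=\omega(-1,0,s^-)$. Since $\omega_0(1,1)=\omega_0(-1,-1)$, this gives $\vartheta=o(1)$.

**Commitment.** Let $s$ have any distribution on $[s^-,s^+]$, and let $t$ index a best response. We treat $t\ge0$, the other case being symmetric. If $t>0$, optimality and $\psi_t(1,s^+)=0$ give
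$$0\le\mathbb E\,\psi_t(t,s)\le3Q(1-t)-\tfrac\beta2\,\mathbb E(s^+-s).$$
Thus $\mathbb E(s^+-s)\le3(1-t)$. This also holds at $t=0$, because $s^+-s^-\le3$.

For small $\varepsilon$ we have $\partial_w\omega\le-\frac12$ and $|\partial_t\omega|,|\partial_s\omega|\le M$. Therefore
$$\mathbb E\,\omega\big(t,\Lambda(1-t),s\big)\le\omega(1,0,s^+)+\big(-\tfrac\Lambda2+M+3M\big)(1-t)\le\omega(1,0,s^+).$$
This proves $W^C=W(x^+,y^+)=W(x^-,y^-)$.

Finally, $\omega_0(1,-1)=\omega_0(-1,1)=\omega_0(1,1)+2\alpha$, and $2\alpha>\kappa'$. This gives the stated gain. ∎

## Appendix B: The Upper Bound in Theorem 3

Take a sequence $\varepsilon\to0$, with admissible economies and plays satisfying $\liminf_kG_k>0$. For small $\varepsilon$, profit is strongly concave in $x$ with a uniform modulus. Best responses are therefore unique and uniformly Lipschitz in $y$. All $x^{(k)}$ with $k\ge1$ lie within $O(\varepsilon)$ of the best response to $\bar y$. Along a subsequence, that best response converges to some $x_*\in\mathcal X$.

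Evaluate $A$, $B$ and $\kappa$ at $x_*$, and put $\mu=Ax_*$ and $Q(d)=\frac12d\cdot(A+B)d$. The vectors
$$d_k=(x^{(k)}-x^{(k+1)})/\varepsilon,\qquad k\ge1,$$
are uniformly bounded. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $k$.

**The steps are nearly orthogonal to $\mu$.** Lemma 2 gives $G_k\le\varepsilon(\mu\cdot d_k+o(1))$. So $\mu\cdot d_k\ge-o(1)$ for large $k$. The partial sums of $\mu\cdot d_k$ telescope and are bounded. Hence
$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N|\mu\cdot d_k|=o(1).\tag{6}$$

**A family of bounds.** Optimality of $x^{(k+1)}$, convexity of $c$ and Taylor's theorem give
$$\pi(x^{(k)},y^{(k)})-\pi(x^{(k+1)},y^{(k)})\le-\varepsilon^2\big(Q(d_k)+o(1)\big).$$
Fix $\lambda>0$, and let $F(x,y)=u(x+y)-c(x)-\lambda\pi(x,y)$. Apart from terms in $x$ alone, $F$ is $C^2$, with mixed derivative $\lambda B-A$ at $(x_*,\bar y)$. We also have $G_k\le W(x^{(k)},y^{(k)})-W(x^{(k+1)},y^{(k)})$ and $|y^{(k)}-\bar y|\le\varepsilon$. It follows that
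$$G_k\le F(x^{(k)},\bar y)-F(x^{(k+1)},\bar y)+\varepsilon^2\big(H(d_k)+o(1)\big),$$
where $H(d)=|(\lambda B-A)d|-\lambda Q(d)$.

Let $E=\{d\perp\mu:Q(d)=1\}$. Maximizing along rays shows that on $\mu^\perp$,
$$H\le\kappa_\lambda:=\max_{d\in E}\frac{|(\lambda B-A)d|^2}{4\lambda}.$$
Since $H$ is Lipschitz on bounded sets, $H(d_k)\le\kappa_\lambda+C_\lambda|\mu\cdot d_k|$. Averaging over $k$ and using (6) gives
$$\liminf_kG_k\le\varepsilon^2(\kappa_\lambda+o(1)).$$

**The best multiplier.** It remains to prove $\inf_\lambda\kappa_\lambda\le\kappa$. Let $E_\lambda\subset E$ be the set of maximizers defining $\kappa_\lambda$. If $\lambda|Bd|=|Ad|$ for some $\lambda$ and some $d\in E_\lambda$, then
$$\kappa_\lambda=\tfrac12\big(|Ad|\,|Bd|-Ad\cdot Bd\big)\le\kappa.$$

Suppose there is no such pair. The set $E_\lambda$ is the intersection of $E$ with a linear subspace, so it is connected or is an antipodal pair. The even function $\lambda|Bd|-|Ad|$ therefore has one sign on $E_\lambda$. The graph of $\lambda\mapsto E_\lambda$ is closed and $E$ is compact, so the values of $\lambda$ with a given sign form a closed subset of $(0,\infty)$. The sign is thus the same for all $\lambda$. It is negative for small $\lambda$, because $A$ is invertible. Hence $\kappa_\lambda\le\max_E|Ad|^2/\lambda$ for all $\lambda$, and $\inf_\lambda\kappa_\lambda=0\le\kappa$. ∎

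## Appendix C: The Extension Used in Theorem 4

Put $X=[0,2rv]$, $Y=[0,\bar z]$ and $\theta=\frac12\min_j\bar p_j$. For small $r$ we have $X+Y\subset Z$. Given $r$, take $\varepsilon\le r$ so small that $X_0\subset X$, $Y_0\subset Y$ and $|g_B-\bar p|\le r$. Define
$$c(x)=g\cdot x+\theta\operatorname{dist}(x,X_0),\qquad c_B(y)=g_B\cdot y+\theta\operatorname{dist}(y,Y_0).$$
These costs are convex. They are increasing for small $r$, since every entry of $g$ and $g_B$ then exceeds $\theta$. Subtracting their values at $0$ changes no gain.

All constants below are independent of $r$ and $\varepsilon$.

- On $X\times Y$, revenue is uniformly strongly concave in $x$, and $|\nabla_xV|=O(r)$.
- On $X\times Y_0$, both $|\nabla_xR-g|$ and $|p(x+y)-g_B|$ are $O(r)$.

Each distribution $\sigma$ on $Y$ thus has a unique best response $x_\sigma$. If $\sigma$ is supported on $Y_0$, projecting an output $x\notin X_0$ onto $X_0$ strictly raises profit. In that case $x_\sigma$ is the same as in Lemma 3.

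For general $\sigma$, let $\sigma'$ be its image under projection onto $Y_0$, and let $D=\mathbb E_\sigma\operatorname{dist}(y,Y_0)$. Strong concavity gives $|x_\sigma-x_{\sigma'}|=O(D)$. Using first the concavity of $u$ and then Lemma 2,
$$\begin{aligned}\mathbb E_\sigma W(x_\sigma,y)&\le\mathbb E_{\sigma'}W(x_\sigma,y)-(\theta-O(r))D\\&\le\mathbb E_{\sigma'}W(x_{\sigma'},y)+O(r)D-(\theta-O(r))D.\end{aligned}$$
For small $r$, the commitment $\sigma'$ is at least as good as $\sigma$. Hence $W^C$ is unchanged. ∎

## Appendix D: Proof of Theorem 6

We first give a way to transfer a cycle from a limiting system to actual economies.

**Lemma 4.** *Consider a sequence of convex economies with linear $c_B$. Suppose that affine coordinates $\xi_i$ and $\ell$ identify their feasible sets with fixed sets $\Xi_i$ and $\Xi_0$. Assume the following.*

1. *Each firm has a unique best response to every belief. These responses converge, uniformly in the belief, to continuous functions of its mean. Write $\Phi(\xi,\ell)$ for the resulting profile.*
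2. *Positive affine transforms of $W$ converge uniformly to a linear function $\omega(\xi,\ell)$.*
3. *For some $N$-periodic sequence $\ell^k$, the recursion $\xi^{k+1}=\Phi(\xi^k,\ell^k)$ has exactly one $N$-periodic solution. Its $N$ states are distinct, and*
$$\min_k\omega(\xi^k,\ell^k)>\max\{\omega(\xi,\ell):\xi=\Phi(\xi,\ell)\}.$$

*Then all but finitely many of the economies have anchors and a design (1) with $\inf_kG_k>0$.*

*Proof.* The private firms' equilibria are pure. Pair each equilibrium with the mean of the planner's commitment. Every limit point of such pairs satisfies $\xi=\Phi(\xi,\ell)$. The limit superior of the transformed $W^C$ is therefore at most the displayed maximum.

In each economy, Brouwer's theorem gives an $N$-periodic sequence of best responses to the inputs $\ell^k$. By compactness and uniqueness, these sequences converge to $(\xi^k)$. Eventually their states are distinct and all their welfare levels exceed $W^C$. Use Lemma 1 to answer the $k$th state with $\ell^{k+1}$, and place the anchors on this cycle. ∎

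In each case below, $\bar z\in\operatorname{int}Z$, $\bar p=p(\bar z)$ and $\bar y=\bar z-\sum_i\bar x_i$. We write $P_i$ for projection onto $\Xi_i$.

### Case (a)

Choose a positive vector $v$ and a vector $w$ with $v\cdot Av=w\cdot Aw=2$ and $v\cdot Aw=0$. Let $S$ be the matrix with columns $(v\pm w)/2$, so that $S^{\top}AS=I$. Fix a small $r>0$, and put
$$\bar x_1=\bar x_2=rv,\qquad x_i=\bar x_i+\varepsilon S\xi_i,\qquad y=\bar y-\varepsilon S(\ell,-\ell)^{\top}.$$
Take $\Xi_1=[0,3]^2$, $\Xi_2=[-3,3]^2$ and $\Xi_0=[-2,2]$. The costs are $(\bar p-A\bar x_i)\cdot x_i$ and $\bar p\cdot y$. The best responses are exactly
$$\Phi_i=P_i\Big(\tfrac12\big[(\ell,-\ell)-\xi_j\big]\Big),\qquad j\ne i.$$
As $\varepsilon\to0$, the function $(W-W(\bar x,\bar y))/(r\varepsilon)$ converges to the sum $\omega$ of the four entries of $\xi$.

The map $\Phi$ is a contraction in $\xi$, so fixed points and periodic solutions are unique. For $\ell\ge0$ the fixed point is $\xi_1=(\ell/3,0)$, $\xi_2=(\ell/3,-\ell/2)$, and the case $\ell\le0$ is symmetric. Thus $\omega=|\ell|/6\le1/3$ at fixed points.

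Now let $\ell$ alternate between $2$ and $-2$. The periodic solution has $\xi_1=(0,2)$ and $\xi_2=(-2,1)$ when $\ell=2$, with coordinates swapped when $\ell=-2$. In both phases $\omega=1$, so Lemma 4 applies.

### Common setup for cases (b) and (c)

Let $\theta\to0$ and $\varepsilon=\theta^4$. Put $a=-p'(\bar z)$ and $b=a-\bar x_1p''(\bar z)$, and set
$$x_1=\bar x_1+\theta\varepsilon\xi_1,\qquad x_i=\bar x_i+\varepsilon\xi_i\ \ (i\ge2),\qquad y=\bar y-\varepsilon\ell.$$
Firm $i$ has cost $(\bar p-a\bar x_i)x_i$, and firm 1 pays an additional $|b|(x_1-\bar x_1)^2/(2\theta)$. The planner's cost is $(\bar p-\lambda a\bar x_2)y$, for a constant $\lambda$.

In both cases $\bar x_i\to0$ for $i\ge2$, and $b$ has a nonzero limit. For small $\theta$, each profit is then strictly concave in the firm's own output. Up to a uniform $o(1)$, the marginal profits divided by $\varepsilon$ are
$$b\Big(\ell-\sum_{j\ge2}\xi_j\Big)-|b|\,\xi_1\quad\text{for firm 1},\qquad a\Big(\ell-\xi_i-\sum_{j\ge2}\xi_j\Big)\quad\text{for firm }i\ge2.$$
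These expressions are linear and strictly decreasing in the firm's own coordinate. Assumption 1 of Lemma 4 follows. Moreover,
$$\frac{W-W(\bar x,\bar y)}{a\bar x_2\varepsilon}=\frac{\theta\bar x_1}{\bar x_2}\,\xi_1+\sum_{i\ge2}\frac{\bar x_i}{\bar x_2}\,\xi_i-\lambda\ell+O(\varepsilon/\bar x_2).$$

### Case (b)

By continuity, choose an interior $\bar z$ with $p'(\bar z)+\bar zp''(\bar z)>0$. Fix $\bar x_1\in(0,\bar z)$ with $b<0$. Take $\bar x_2=\theta\bar x_1$, $\lambda=1/4$, $\Xi_1=[0,4]$ and $\Xi_2=\Xi_0=[-2,2]$. Then
$$\Phi=\big((\xi_2-\ell)^+,\ \ell/2\big),\qquad \omega=\xi_1+\xi_2-\ell/4.$$
At fixed points, $\omega=|\ell|/4\le1/2$. When $\ell$ alternates between $2$ and $-2$, the unique periodic solution is
$$(\ell,\xi_1,\xi_2)=(2,3,-1),\quad(-2,0,1).$$
In both phases $\omega=3/2$, so Lemma 4 applies.

### Case (c)

Choose any interior $\bar z$. Take $(\bar x_1,\bar x_2,\bar x_3)=(50\theta,\theta^2,\theta^3)$, so that $b\to a$, and take $\lambda=51/2$. Let $\Xi_1=\Xi_0=[0,500]$, $\Xi_2=[-500,500]$ and $\Xi_3=[-500,0]$. All outputs are positive for small $\theta$, and
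$$\Phi=\Big(P_1(\ell-\xi_2-\xi_3),\ P_2\big(\tfrac{\ell-\xi_3}2\big),\ P_3\big(\tfrac{\ell-\xi_2}2\big)\Big),\qquad \omega=50\xi_1+\xi_2-\tfrac{51}2\ell.$$
The last two coordinates form a contraction and determine the first. Fixed points and periodic solutions are therefore unique. The fixed point for input $\ell$ is $(\ell/2,\ell/2,0)$, where $\omega=0$. Direct substitution verifies the following solution of period six.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\ell$ | 0 | 190 | 280 | 360 | 416 | 8 |
| $\xi_1$ | 0 | 96 | 142 | 184 | 220 | 236 |
| $\xi_2$ | 4 | 50 | 96 | 140 | 180 | 208 |
| $\xi_3$ | −100 | −2 | 0 | 0 | 0 | 0 |
| $\omega$ | 4 | 5 | 56 | 160 | 572 | 11804 |

The six states are distinct and every value of $\omega$ is positive, so Lemma 4 applies. ∎
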